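# A Short Proof of Agreement for Multi-agent Systems with Compasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the agreement theorem of Meng, Shi and Johansson for switched nonlinear multi-agent systems. The dynamics are uniformly locally Lipschitz, the switching has a dwell time, and each agent's velocity lies in a strict tangent cone to its local supporting hyperrectangle. For cooperative networks and any compact set of initial positions with at least two points, exponential agreement is equivalent to uniform joint quasi-strong connectivity; the agreed value lies in the supporting hyperrectangle of that set. The proof rests on one observation: the distances from the agents to a facet of a surrounding hyperrectangle satisfy a linear differential inequality. Integrating it gives an explicit rate. For cooperative–antagonistic networks that are uniformly jointly strongly connected, the same inequality shows that the states converge and that their limits agree componentwise in absolute value.

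## 1 Introduction

Agreement protocols steer a group of agents to a common state through local interactions. Linear protocols over time-varying graphs were analyzed in [13, 5, 9], and nonlinear protocols that move each agent into the convex hull of its neighborhood in [10, 6]. Antagonistic links, along which an agent responds to the negative of a neighbor's state, were studied in [1, 12].

Meng, Shi and Johansson [8] replaced the convex hull by the smallest axis-aligned hyperrectangle containing it, which agents can compute if they share a compass. Their main theorem characterizes exponential agreement for this model. Its proof builds on [6] and treats two kinds of agents separately. Interior agents are kept away from the boundary by comparison with an auxiliary equation, whose right-hand side is a supremum of vector fields that must first be shown to be Lipschitz. Boundary agents are moved inward by a contradiction argument. An induction over $n^2$ time windows then combines the two estimates. For antagonistic networks, the estimates are derived again for the squared states.

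We know of no other proof of that theorem. For systems given in the weighted form $\dot x_i=\sum_j a_{ij}(x_j-x_i)$, exponential agreement has been proved using trapping regions [9], Euler approximation and the Hilbert metric [14], and barrier functions [2]. Applying these results to the compass model would require constructing suitable weights, in addition to their own proofs. A different criterion for non-monotone nonlinear networks is given in [7].

In this paper we work directly with the distance $w_i$ from agent $i$ to one facet of a hyperrectangle containing all the agents. If agent $i$ were moved onto that facet, the cone condition would push it inward with speed at least $\gamma w_j$, for each neighbor $j\ne i$. Moving it back changes its velocity by at most $Lw_i$, where $L$ is a Lipschitz constant. Hence

$$\dot w_i\ge \gamma w_j-Lw_i .$$

This holds wherever the agent is, so no distinction between interior and boundary agents is needed. Under the dwell-time, Lipschitz and strict tangent cone assumptions of [8], it gives both theorems of that paper:

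- A cooperative network achieves exponential agreement on a compact set with at least two points if and only if its graph is uniformly jointly quasi-strongly connected. We prove both directions and obtain a contraction every $n-1$ time windows. Remark 1 explains two small corrections that the statement in [8] requires.
- If the graph of a cooperative–antagonistic network is uniformly jointly strongly connected, then all states converge, and the limits agree componentwise in absolute value. Quasi-strong connectivity is not enough in general.

Several ingredients are borrowed. Moving one coordinate onto a facet already occurs in [8, Lemmas 6 and 10], where it bounds the absolute value of a velocity near the facet. Our simplification is to keep the sign and to use the bound throughout the hyperrectangle. This replaces Lemmas 4–7, 9 and 10 of [8] and makes its four appendix lemmas unnecessary. Counterparts of our one-window estimate for linear systems appear in [9, Lemma 1] and [2, Proposition 9], and differential inequalities were applied to signed networks in [11]. The common-ancestor lemma is taken from Charron-Bost, Függer and Nowak [3], and its use to contract a diameter is the classical ergodicity coefficient argument [4]. All of these steps are proved below.

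Section 2 collects the preliminaries, Section 3 describes the model, and Section 4 states the results. Sections 5 and 6 prove them for cooperative and cooperative–antagonistic networks, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Convex analysis

The norm $\|\cdot\|$ is Euclidean. A *hyperrectangle* is a product $\mathcal A=\prod_{k=1}^d[a_k,b_k]$, with side lengths $D_k(\mathcal A)=b_k-a_k\ge0$. Its relative interior $\mathrm{ri}(\mathcal A)$ consists of the points $y\in\mathcal A$ with $a_k<y_k<b_k$ whenever $a_k<b_k$. Its carrier subspace $\mathrm{cs}(\mathcal A)$ consists of the vectors $z$ with $z_k=0$ whenever $a_k=b_k$. Its tangent cone at $y\in\mathcal A$ is

$$\mathcal T(y,\mathcal A)=\{z:\ z_k\ge0\text{ whenever }y_k=a_k,\quad z_k\le0\text{ whenever }y_k=b_k\}.$$

### 2.2 Graph theory

Graphs are directed and have node set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. If $(j,i)$ is an arc, then $j$ is a *neighbor* of $i$. Every node reaches itself, and a *root* is a node that reaches all nodes by directed paths. A graph is *quasi-strongly connected* if some node is a root, and *strongly connected* if all nodes are.

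Call a set of nodes *closed* if no arc enters it from outside. A nonempty closed set contains every root.

Given graphs $G_1,\dots,G_{n-1}$, call $j$ an *ancestor* of $i$ if there are nodes $j=j_0,j_1,\dots,j_{n-1}=i$ such that, for each $r$, either $j_{r-1}=j_r$ or $(j_{r-1},j_r)$ is an arc of $G_r$. Part (i) of the next lemma and its proof follow [3, Lemma 6]. The other parts are standard.

**Lemma 1.**

*(i) If every $G_r$ is quasi-strongly connected, any two nodes have a common ancestor.*

*(ii) If every $G_r$ is strongly connected, every node is an ancestor of every node.*

*(iii) A graph without a root has two disjoint nonempty closed sets.*

*Proof.* To find the ancestors of $i$, start from $\{i\}$ and, for $r=n-1,\dots,1$, add the neighbors in $G_r$ of the current set. At each step the set grows unless it is closed in $G_r$.

In case (i), two disjoint nonempty sets cannot both be closed. If the sets grown from two nodes stayed disjoint, their total size would therefore reach at least $2+(n-1)>n$, which is impossible. In case (ii), the set grows at every step until it equals $\mathcal V$.

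For (iii), let $i$ reach as many nodes as possible, and let $i'$ be a node that $i$ does not reach. The set of nodes reaching $i$ and the set of nodes reaching $i'$ are nonempty and closed. A node in both would reach more nodes than $i$ does. $\square$

### 2.3 Derivative of a minimum

The minimum $u$ of finitely many locally absolutely continuous functions $u_i$ is locally absolutely continuous. For almost every $t$,

$$u_i(t)=u(t)\quad\Longrightarrow\quad \dot u_i(t)=\dot u(t),\tag{1}$$

because the nonnegative function $u_i-u$ has derivative zero at any of its zeros where it is differentiable.

## 3 Multi-agent Network Model

This section recalls the model of [8]. Agent $i\in\mathcal V$ has state $x_i=(x_{i1},\dots,x_{id})\in\mathbb R^d$, and $x=(x_1,\dots,x_n)$.

### 3.1 Nonlinear multi-agent dynamics

Let $f_p:\mathbb R^{dn}\to\mathbb R^{dn}$, $p\in\mathfrak P$, be a finite or infinite family of vector fields. Write $f_p^i$ for the block belonging to agent $i$, and $f_p^{ik}$ for its $k$th entry. For a switching signal $\sigma:[0,\infty)\to\mathfrak P$, the system is

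$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\ge t_0\ge0.\tag{2}$$

**Assumption 1.** There is $\tau_d>0$ such that $[0,\infty)$ is partitioned into half-open intervals of length at least $\tau_d$, on each of which $\sigma$ is constant.

**Assumption 2.** Every point of $\mathbb R^{dn}$ has a neighborhood on which the $f_p$ share a Lipschitz constant.

Thus (2) has a unique maximal Carathéodory solution for each initial condition. By a finite covering, the $f_p$ share a Lipschitz constant on every compact convex set.

### 3.2 Interaction graph

The graph $\mathcal G_p$ contains the arc $(j,i)$ exactly when $f_p^i$ depends on $x_j$. The neighbors of $i$ in $\mathcal G_p$ form the set $\mathcal N_i(p)$. For a time interval $I$, let $\mathcal G(I)$ be the union of the graphs $\mathcal G_{\sigma(t)}$, $t\in I$.

**Definition 1.** The interaction graph is *uniformly jointly quasi-strongly (respectively, strongly) connected*, with window $T>0$, if $\mathcal G([t,t+T))$ is quasi-strongly (respectively, strongly) connected for all $t\ge0$.

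Each arc $(j,i)$ of $\mathcal G_p$ carries a sign $\mathrm{sgn}_p^{ij}\in\{1,-1\}$. The network is *cooperative* if all signs are positive, and *cooperative–antagonistic* otherwise.

### 3.3 Hyperrectangle and tangent cone

The *supporting hyperrectangle* $\mathcal H(\mathcal S)$ of a nonempty compact set $\mathcal S\subset\mathbb R^d$ is the smallest hyperrectangle containing it. The local hyperrectangle of agent $i$ is

$$\mathcal H_p^i(x)=\mathcal H\big(\{x_i\}\cup\{\mathrm{sgn}_p^{ij}x_j:j\in\mathcal N_i(p)\}\big).$$

**Definition 2.** Let $\gamma>0$ and $y\in\mathcal A=\prod_k[a_k,b_k]$. If $y\in\mathrm{ri}(\mathcal A)$, the *$\gamma$-strict tangent cone* $\mathcal T_\gamma(y,\mathcal A)$ is $\mathrm{cs}(\mathcal A)$. Otherwise it consists of those $z\in\mathcal T(y,\mathcal A)$ for which $|z_k|\ge\gamma D_k(\mathcal A)$ whenever $y_k\in\{a_k,b_k\}$.

Every $z\in\mathcal T_\gamma(y,\mathcal A)$ satisfies

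$$y_k=a_k\ \Longrightarrow\ z_k\ge\gamma D_k(\mathcal A),\qquad y_k=b_k\ \Longrightarrow\ -z_k\ge\gamma D_k(\mathcal A).\tag{3}$$

Indeed, if $a_k=b_k$, then $z_k=0$ in both cases of the definition. If $a_k<b_k$ and $y_k$ is an endpoint, then $y\notin\mathrm{ri}(\mathcal A)$, and the second case gives both the sign and the size of $z_k$.

### 3.4 Agreement metrics

For $\xi\in\mathbb R^d$, write $\eta_\xi=(\xi,\dots,\xi)\in\mathbb R^{dn}$.

**Definition 3.** System (2) achieves *exponential agreement* on a compact set $\mathcal S_0\subset\mathbb R^d$ if the following hold for the solutions with $t_0\ge0$ and $x(t_0)\in\mathcal S_0^n$.

(i) For every $\xi\in\mathcal S_0$ and $\varepsilon>0$ there is $\delta>0$, independent of $t_0$, such that $\|x(t_0)-\eta_\xi\|<\delta$ implies $\|x(t)-\eta_\xi\|<\varepsilon$ for all $t\ge t_0$.

(ii) There are $K,\lambda>0$ such that each of these solutions satisfies, for some $\xi\in\mathcal H(\mathcal S_0)$,

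$$\|x(t)-\eta_\xi\|\le Ke^{-\lambda(t-t_0)}\|x(t_0)-\eta_\xi\|,\qquad t\ge t_0.$$

## 4 Main Results

Both theorems use the following condition. It is Assumption 3 of [8] for cooperative networks and Assumption 5 of [8] otherwise.

**Assumption 3.** There is $\gamma>0$ such that $f_p^i(x)\in\mathcal T_\gamma(x_i,\mathcal H_p^i(x))$ for all $i\in\mathcal V$, $p\in\mathfrak P$ and $x\in\mathbb R^{dn}$.

Given a window $T$ and a Lipschitz constant $L>0$, put

$$T_1=T+2\tau_d,\qquad \overline T=(n-1)T_1,\qquad \beta=\big(e^{-LT_1}\min\{1,\gamma\tau_d\}\big)^{n-1}\in(0,1).\tag{4}$$

### 4.1 Cooperative networks

**Theorem 1** ([8, Theorem 1]). *Let the network be cooperative, let Assumptions 1–3 hold, and let $\mathcal S_0$ be a compact set with at least two points. Then (2) achieves exponential agreement on $\mathcal S_0$ if and only if the interaction graph is uniformly jointly quasi-strongly connected.*

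*If the window is $T$, and $L$ is a common Lipschitz constant of the $f_p$ on $\mathcal H(\mathcal S_0)^n$, one may take $K=e\sqrt{2n}$ and $\lambda=\beta/\overline T$.*

**Remark 1.** The wording in [8] needs two corrections, which are made above.

First, it places the limit $\xi$ in $\mathcal S_0$ rather than in $\mathcal H(\mathcal S_0)$. This makes no difference when $\mathcal S_0$ is a hyperrectangle, but it is false for general compact sets. For $\mathcal S_0=\{0,1\}$, the system $\dot x_1=x_2-x_1=-\dot x_2$ takes $(0,1)$ to $(\tfrac12,\tfrac12)$. Our necessity proof does not use the location of $\xi$, so it covers either wording.

Second, if $\mathcal S_0$ is a single point, agreement holds for every graph. Necessity therefore requires two points.

**Remark 2.** The proof in [8] shrinks the longest side of the agents' hyperrectangle by the fraction

$$\tfrac12\,e^{-n^3L^*T_1}\min\Big\{1,\frac{\gamma\tau_d}{L^+\tau_d+1}\Big\}^{n-1}$$

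in time $dn^2T_1$, where $L^*$ and $L^+$ are Lipschitz constants arising there. The proof below shrinks every side by the fraction $\beta$ in time $(n-1)T_1$.

### 4.2 Cooperative–antagonistic networks

**Theorem 2** ([8, Theorem 2]). *Let Assumptions 1–3 hold, with arbitrary signs, and let the interaction graph be uniformly jointly strongly connected. Then every solution of (2) converges, and for each $k$ the limit of $|x_{ik}(t)|$ is independent of $i$.*

*For every $n\ge3$, this conclusion fails for some fixed linear rule that satisfies Assumptions 1–3 and has a quasi-strongly connected graph.*

The last sentence expresses the necessity "in general" asserted in [8].

## 5 Cooperative Multi-agent Systems

Here we prove Theorem 1. Let the network be cooperative, let Assumptions 1–3 hold, and consider a solution with $x(t_0)\in\mathcal S_0^n$. Let $L$ be as in the theorem, and set

$$m_k(t)=\min_i x_{ik}(t),\qquad M_k(t)=\max_i x_{ik}(t),\qquad \Delta_k(t)=M_k(t)-m_k(t).$$

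### 5.1 Invariant set

**Lemma 2.** *Each $m_k$ is nondecreasing and each $M_k$ is nonincreasing. In particular, the solution stays in $\mathcal H(\mathcal S_0)^n$ and exists for all $t\ge t_0$.*

*Proof.* If $x_{ik}=m_k$, then $x_{ik}$ is the lower endpoint of the $k$th side of $\mathcal H_p^i(x)$, so $f_p^{ik}(x)\ge0$ by (3). Hence $\dot m_k\ge0$ almost everywhere, by (1). Likewise $\dot M_k\le0$. A solution confined to a compact set extends to all later times. $\square$

### 5.2 Distance to a facet

Write $\mathcal N_i^\circ(t)=\mathcal N_i(\sigma(t))\setminus\{i\}$. A maximum over the empty set is taken to be $0$.

**Lemma 3.** *Fix $k$ and $s\ge t_0$. Each of the two families $w_i(t)=x_{ik}(t)-m_k(s)$ and $w_i(t)=M_k(s)-x_{ik}(t)$ is nonnegative on $[s,\infty)$ and satisfies, almost everywhere there,*

$$\dot w_i(t)+Lw_i(t)\ge\gamma\max_{j\in\mathcal N_i^\circ(t)}w_j(t),\qquad i\in\mathcal V.\tag{5}$$

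*Proof.* Nonnegativity follows from Lemma 2. For the first family, fix $i$ and $t\ge s$, and put $p=\sigma(t)$. Let $y$ be obtained from $x(t)$ by replacing the single entry $x_{ik}(t)$ with $m_k(s)$. Both $x(t)$ and $y$ lie in $\mathcal H(\mathcal S_0)^n$, and $\|x(t)-y\|=w_i(t)$.

The $k$th side of $\mathcal H_p^i(y)$ has lower endpoint $y_{ik}=m_k(s)$ and length $\max_{j\in\mathcal N_i^\circ(t)}w_j(t)$. Assumption 3 holds at every state, so (3) applies at $y$. Therefore

$$f_p^{ik}(x(t))+Lw_i(t)\ \ge\ f_p^{ik}(y)\ \ge\ \gamma\max_{j\in\mathcal N_i^\circ(t)}w_j(t).$$

For the second family, replace the entry with $M_k(s)$ and use the second implication in (3). $\square$

### 5.3 Propagation along arcs

Given $s$, ancestors will refer to the following graphs, each of which is a union over an interval of length $T$:

$$G_r=\mathcal G\big([s+(r-1)T_1+\tau_d,\ s+rT_1-\tau_d)\big),\qquad r=1,\dots,n-1.$$

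The next lemma does not involve the signs of the arcs.

**Lemma 4.** *Let $w_1,\dots,w_n$ be nonnegative, locally absolutely continuous functions satisfying (5) almost everywhere on $[s,\infty)$. If $j$ is an ancestor of $i$, then $w_i(s+\overline T)\ge\beta w_j(s)$.*

*Proof.* Put $v_i(t)=e^{Lt}w_i(t)$. Then (5) reads

$$\dot v_i\ge\gamma\max_{j\in\mathcal N_i^\circ(t)}v_j\ge0,$$

so every $v_i$ is nondecreasing.

Let $t=s+(r-1)T_1$, and let $(j,i)$ be an arc of $G_r$ with $j\ne i$. By Assumption 1, this arc is present throughout a subinterval of $[t,t+T_1]$ of length $\tau_d$. On that subinterval $\dot v_i\ge\gamma v_j(t)$, so $v_i(t+T_1)\ge\gamma\tau_dv_j(t)$. Also $v_i(t+T_1)\ge v_i(t)$. Thus

$$w_i(t+T_1)\ge e^{-LT_1}\min\{1,\gamma\tau_d\}\,w_j(t)$$

whenever $j=i$ or $(j,i)$ is an arc of $G_r$. Apply this to each of the $n-1$ steps in the definition of an ancestor. $\square$

### 5.4 Proof of Theorem 1

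Steps I and II prove sufficiency, and Step III proves necessity.

*(Step I: contraction.)* Suppose that the graph is uniformly jointly quasi-strongly connected with window $T$. Fix $k$ and $s\ge t_0$. Take agents attaining $m_k(s+\overline T)$ and $M_k(s+\overline T)$. By Lemma 1(i), they have a common ancestor $j$. Lemmas 3 and 4 give

$$\begin{aligned}
m_k(s+\overline T)-m_k(s)&\ge\beta\big(x_{jk}(s)-m_k(s)\big),\\
M_k(s)-M_k(s+\overline T)&\ge\beta\big(M_k(s)-x_{jk}(s)\big).
\end{aligned}$$

Adding these yields $\Delta_k(s+\overline T)\le(1-\beta)\Delta_k(s)$. Since $\Delta_k$ is nonincreasing, with $\lambda=\beta/\overline T$ we obtain

$$\Delta_k(t)\le(1-\beta)^{\lfloor(t-t_0)/\overline T\rfloor}\Delta_k(t_0)\le e^{1-\lambda(t-t_0)}\Delta_k(t_0).\tag{6}$$

*(Step II: the agreement metrics.)* For any $\xi\in\mathbb R^d$, Lemma 2 gives $|x_{ik}(t)-\xi_k|\le\max_j|x_{jk}(t_0)-\xi_k|$. Hence $\|x(t)-\eta_\xi\|\le\sqrt n\,\|x(t_0)-\eta_\xi\|$, which proves Definition 3(i) with $\delta=\varepsilon/\sqrt n$.

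By (6), the nested intervals $[m_k(t),M_k(t)]$ shrink to points $\xi_k$, and $\xi\in\mathcal H(\mathcal S_0)$. For this $\xi$,

$$\|x(t)-\eta_\xi\|^2\le n\sum_k\Delta_k(t)^2,\qquad \sum_k\Delta_k(t_0)^2\le2\|x(t_0)-\eta_\xi\|^2.$$

Together with (6), these prove Definition 3(ii) with $K=e\sqrt{2n}$.

*(Step III: necessity.)* Suppose that Definition 3(ii) holds, and choose $T>0$ with $K\sqrt n\,e^{-\lambda T}<1$. Assume that $\mathcal G([t_0,t_0+T))$ has no root for some $t_0$. By Lemma 1(iii), it has disjoint nonempty closed sets $A$ and $B$. Choose distinct $a,b\in\mathcal S_0$. At time $t_0$, place the agents of $A$ at $a$ and all the others at $b$.

During $[t_0,t_0+T)$, the equations for the agents of $A$ involve only those agents. When their states coincide, their local hyperrectangles are points, so their velocities vanish. By uniqueness, they remain at $a$ up to time $t_0+T$. In the same way, the agents of $B$ remain at $b$.

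Let $\xi$ be given by Definition 3(ii), and put $\rho=\max\{\|a-\xi\|,\|b-\xi\|\}>0$. Then

$$\rho\le\|x(t_0+T)-\eta_\xi\|\le Ke^{-\lambda T}\sqrt n\,\rho<\rho,$$

a contradiction. So $\mathcal G([t_0,t_0+T))$ has a root for every $t_0$. $\square$

## 6 Cooperative–antagonistic Multi-agent Systems

Let Assumptions 1–3 hold with arbitrary signs. We now use hyperrectangles centered at the origin, since a change of sign preserves them. For a solution of (2), put

$$R_k(t)=\max_i|x_{ik}(t)|,\qquad \widehat{\mathcal H}_0=\prod_k[-R_k(t_0),R_k(t_0)].$$

In (4) and (5), let $L$ be a common Lipschitz constant of the $f_p$ on $\widehat{\mathcal H}_0^n$.

### 6.1 Invariant set and distance to the nearer facet

**Lemma 5.** *Each $R_k$ is nonincreasing, and the solution exists for all $t\ge t_0$. For fixed $k$ and $s\ge t_0$, the functions $w_i(t)=R_k(s)-|x_{ik}(t)|$ are nonnegative and satisfy (5) almost everywhere on $[s,\infty)$.*

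*Proof.* Suppose that $x_{ik}=\epsilon R_k$ with $\epsilon\in\{1,-1\}$. Then $x_{ik}$ is the upper endpoint of the $k$th side of $\mathcal H_p^i(x)$ if $\epsilon=1$, and the lower endpoint if $\epsilon=-1$. So $-\epsilon f_p^{ik}(x)\ge0$ by (3). Applying (1) to the $2n$ functions $\pm x_{ik}$ shows that their minimum $-R_k$ is nondecreasing. This also gives global existence and $w_i\ge0$.

Now fix $i$ and $t\ge s$, put $p=\sigma(t)$, and choose $\epsilon$ with $|x_{ik}(t)|=\epsilon x_{ik}(t)$. Obtain $y$ from $x(t)$ by replacing $x_{ik}(t)$ with $\epsilon R_k(s)$. Then $x(t),y\in\widehat{\mathcal H}_0^n$ and $\|x(t)-y\|=w_i(t)$.

All the numbers $\pm y_{jk}$ lie in $[-R_k(s),R_k(s)]$. Hence $y_{ik}$ is the upper or lower endpoint of the $k$th side of $\mathcal H_p^i(y)$, according to $\epsilon$. For each $j\in\mathcal N_i^\circ(t)$, that side has length at least $|\epsilon R_k(s)-\mathrm{sgn}_p^{ij}x_{jk}(t)|\ge w_j(t)$. By (3),

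$$-\epsilon f_p^{ik}(x(t))+Lw_i(t)\ \ge\ -\epsilon f_p^{ik}(y)\ \ge\ \gamma\max_{j\in\mathcal N_i^\circ(t)}w_j(t).$$

Finally, $w_i$ is the minimum of the two functions $R_k(s)\pm x_{ik}$, so (1) gives $\dot w_i(t)=-\epsilon f_p^{ik}(x(t))$ for almost every $t$. $\square$

### 6.2 Proof of Theorem 2

Fix $k$ and $s\ge t_0$. By Lemma 1(ii), every agent $j$ is an ancestor of an agent attaining $R_k(s+\overline T)$. Lemmas 4 and 5 therefore give

$$0\le R_k(s)-|x_{jk}(s)|\le\beta^{-1}\big(R_k(s)-R_k(s+\overline T)\big).$$

Since $R_k$ is nonnegative and nonincreasing, it has a limit $R_k^*$, and the right-hand side tends to zero as $s\to\infty$. Thus $|x_{jk}(s)|\to R_k^*$ for every $j$. If $R_k^*=0$, then $x_{jk}$ tends to zero. Otherwise, by continuity, $x_{jk}$ eventually has constant sign, and again it converges.

For the last assertion we use an example of a familiar kind (compare [12]):

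$$\dot x_1=x_2-x_1,\qquad \dot x_2=x_1-x_2,\qquad \dot x_i=(x_1-x_i)+(-x_2-x_i)\quad(3\le i\le n).$$

The arcs $(2,i)$ with $i\ge3$ are antagonistic, all other arcs are cooperative, and node $1$ is a root. Assumptions 1 and 2 are clear. Assumption 3 holds with $\gamma=1$: when $x_{ik}$ is an endpoint of its local side, the $k$th entries of all the summands point into that side, and the largest in magnitude equals its length. Yet $x_1=x_2\ne0$, $x_3=\dots=x_n=0$ is an equilibrium at which the absolute values disagree. $\square$

## 7 Conclusions

Lipschitz continuity turns the strict tangent cone condition at a facet into a linear differential inequality that holds throughout a surrounding hyperrectangle. With a dwell time, this inequality passes a fixed fraction of an agent's distance from the facet along each arc. Following these estimates through $n-1$ time windows proves the convergence statements of both theorems of [8], and gives an explicit exponential rate in the cooperative case.

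## References

[1] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automat. Control* 58, 2013.

[2] F. Ancona, M. Bentaibi, and F. Rossi. Exponential convergence of multiagent systems with lack of connection. arXiv:2510.11334, 2025.

[3] B. Charron-Bost, M. Függer, and T. Nowak. Approximate consensus in highly dynamic networks: The role of averaging algorithms. arXiv:1408.0620, 2014.

[4] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory Probab. Appl.* 1, 1956.

[5] A. Jadbabaie, J. Lin, and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automat. Control* 48, 2003.

[6] Z. Lin, B. Francis, and M. Maggiore. State agreement for continuous-time coupled nonlinear systems. *SIAM J. Control Optim.* 46, 2007.

[7] S. Manfredi and D. Angeli. A criterion for exponential consensus of time-varying non-monotone nonlinear networks. *IEEE Trans. Automat. Control* 62, 2017.

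[8] Z. Meng, G. Shi, and K. H. Johansson. Multiagent systems with compasses. *SIAM J. Control Optim.* 53, 2015. Numbering follows arXiv:1308.0813.

[9] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

[10] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 2005.

[11] A. V. Proskurnikov and M. Cao. Differential inequalities in multi-agent coordination and opinion dynamics modeling. arXiv:1610.03373, 2016.

[12] A. V. Proskurnikov, A. Matveev, and M. Cao. Opinion dynamics in social networks with hostile camps: Consensus vs. polarization. arXiv:1508.05034, 2015.

[13] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automat. Control* 31, 1986.

[14] D. Wu. Consensus of a class of nonlinear systems with varying topology: A Hilbert metric approach. arXiv:2505.10795, 2025.
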